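\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Cna}{\mathcal{C}_{n,\alpha}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the detection rate for a change point\\ in a Gaussian process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider testing for a jump in the mean of a stationary Gaussian process sampled at $n$ equally spaced points of the unit interval. The main theorem of Keshavarz, Scott and Nguyen states that, when the spectral density is $O(|\omega|^{-2\nu-1})$, the generalized likelihood ratio test (GLRT) detects jumps of order $n^{-\nu}\sqrt{\log n}$. We prove this theorem in half a page, using one finite difference, the Cauchy--Schwarz inequality and a union bound. The dependence on every parameter is preserved, and the universal constant and the required sample size become explicit. We also give short proofs of the accompanying rates for the Gaussian covariance and the increasing domain, and of the minimax lower bounds. The fixed domain lower bound is obtained for every real $\nu>0$.
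\end{abstract}

\section{Introduction}

How small a jump in the mean can be detected depends on how the observations are correlated. When a smooth process is sampled densely, each value is almost determined by its neighbours, so a jump much smaller than the standard deviation of the process can be seen.

To make this precise, let $X_1,\ldots,X_n$ be equally spaced samples of a Gaussian process with known stationary covariance. A change of size $b$ after time $t$ means that
\begin{equation}\label{model}
\EE X_k=\mu-\frac b2\quad(k\le t),\qquad \EE X_k=\mu+\frac b2\quad(k>t),
\end{equation}
where $\mu=0$ unless stated otherwise. In the \emph{fixed domain} setting the samples fill $[0,1]$ as $n$ grows. In the \emph{increasing domain} setting they stay one unit apart.

\paragraph{Previous works.}
Tests for a shift in a normal mean go back at least to Chernoff and Zacks \cite{CZ}. The problem treated here is due to Keshavarz, Scott and Nguyen \cite{KSN}, whose arXiv version we follow throughout. Their main result, Theorem 3.1, gives the fixed domain rate $n^{-\nu}\sqrt{\log n}$ for the GLRT. Later work has quoted this guarantee \cite{HLTC}, but we know of no second proof.

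The proof in \cite{KSN} reduces the theorem to a lower bound on $\zeta_t^\top\Sigma_n^{-1}\zeta_t$, where $\zeta_t$ is the step vector and $\Sigma_n$ is the covariance matrix. The reduction uses deviation inequalities for noncentral $\chi^2$ variables. The whole sample is then transformed by an invertible banded matrix of exponentially damped differences. The $\ell_1$ and $\ell_2$ norms of the transformed step are estimated through binomial identities and a limit in the damping parameter. Finally, the transformed covariance is bounded entrywise by a spectral integral, whose cutoff is optimized. We take from that proof the reduction and the idea of differencing $\lceil\nu+1/2\rceil$ times.

Our tools are classical. High order increments are a standard way to cancel a spectral singularity at the origin \cite{Mat,IL}. They serve as jump statistics for fractional processes in Bibinger and Sonntag \cite{BS}, and for point processes in Brandenberger, Mossel and Sridhar \cite{BMS}. It is also well known that the likelihood ratio statistic is the best linear contrast; see \cite[Section 2.5]{FF} for the change point case.

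\paragraph{Overview of main results.}
\begin{enumerate}
\item We give a short proof of \cite[Theorem 3.1]{KSN}. It uses a \emph{single} undamped difference, placed so that exactly one of its points lies across the jump. Its response to the jump is exactly $\pm b$, and its variance is bounded by integrating two powers. The banded matrix, the damping, the norm estimates, the binomial identities, the optimization and the noncentral $\chi^2$ inequalities are all unnecessary. The universal constant is $8$, and the same proof covers unknown $\mu$.
\item We derive the rates for the Gaussian covariance and for the increasing domain in a few lines each. These arguments replace an explicit Cholesky factorization and the analysis of inverse Toeplitz matrices in \cite{KSN}.
\item We prove the minimax lower bounds without using equivalence of Gaussian measures. In the fixed domain we remove the restriction $\nu+1/2\in\mathbb N$.
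\end{enumerate}
No result of \cite{KSN} is used in the proofs, and the first item does not depend on the other two.

\paragraph{Structure of the paper.}
Section \ref{form} defines the models and the test. Section \ref{rate} states the detection rates, Section \ref{lower} states the lower bounds, and Section \ref{disc} comments on the method. The proofs are in Appendix \ref{proofs}, which begins with the complete proof of the main theorem. Appendix \ref{aux} treats two degenerate cases.

\paragraph{Notation.}
We write $x\wedge y=\min(x,y)$ and $x\vee y=\max(x,y)$. The Euclidean norm is $\|\cdot\|$, the all ones vector is $\one$, and $\mathbb I$ denotes an indicator. Fourier transforms are normalized by $\hat g(\omega)=\int g(x)e^{-i\omega x}dx$.

\section{Problem formulation and detection algorithm}\label{form}

Let $\X=(X_1,\ldots,X_n)^\top$ be a Gaussian vector with known covariance matrix $\Sigma_n$.

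\subsection{The fixed domain model}

The sampling points are $k/n$, so $\Sigma_n=[K((r-s)/n)]_{r,s=1}^n$. The covariance function $K$ satisfies $K(0)>0$ and has a spectral density $\hat K\ge0$, meaning that $K(x)=\frac1{2\pi}\int\hat K(\omega)e^{i\omega x}d\omega$. Expanding the square shows that, for $v\in\R^n$,
\begin{equation}\label{spec}
v^\top\Sigma_nv=\frac1{2\pi}\int_\R|V(\omega)|^2\hat K(\omega)\,d\omega,
\qquad V(\omega)=\sum_{k=1}^nv_ke^{-i\omega k/n}.
\end{equation}
If $v\ne0$, the zeros of $V$ are isolated. Hence $\Sigma_n$ is positive definite.

\subsection{The increasing domain model}

The sampling points are $1,\ldots,n$, and $\Sigma_n=[f_{r-s}]_{r,s=1}^n$ for a fixed symmetric sequence $(f_k)_{k\in\mathbb Z}$. Its spectral density is $f(\omega)=\sum_kf_ke^{-ik\omega}$.

\subsection{The generalized likelihood ratio test}

Fix $\alpha\in(0,1/2)$. The candidate change points form the set
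\[
\Cna=\{t\in\mathbb Z:\ \alpha n<t<(1-\alpha)n\},
\]
which is assumed to be nonempty. We write $L=n(1-2\alpha)$, so that $|\Cna|\le L+1$. In accordance with \eqref{model}, put $\zeta_t(k)=-1$ for $k\le t$ and $\zeta_t(k)=1$ for $k>t$. We test
\[
\HH_0:\ \EE\X=0\qquad\text{against}\qquad \HH_{1,t}:\ \EE\X=\frac b2\zeta_t\quad(t\in\Cna,\ b\neq0).
\]
Define
\[
I_t=\zeta_t^\top\Sigma_n^{-1}\zeta_t,\qquad
Z_t=\frac{\zeta_t^\top\Sigma_n^{-1}\X}{\sqrt{I_t}},\qquad
\theta_t=\frac b2\sqrt{I_t}.
\]
Then $Z_t\sim N(0,1)$ under $\HH_0$, and $Z_t\sim N(\theta_t,1)$ under $\HH_{1,t}$. The likelihood ratio of $\HH_{1,t}$ to $\HH_0$ is $\exp(\theta_tZ_t-\theta_t^2/2)$, and its supremum over $b$ is $\exp(Z_t^2/2)$. The GLRT with threshold $R>0$ is therefore
\[
T_{GLRT}=\mathbb I\Big(\max_{t\in\Cna}Z_t^2\ge R\Big).
\]

\section{Detection rate of GLRT}\label{rate}

We measure performance by the same risk as \cite{KSN}.

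\begin{defn}
For a given jump size $b$, the conditional detection error probability of a test $T\in\{0,1\}$ is
\[
\varphi_n(T)=\PP(T=1\mid\HH_0)+\max_{t\in\Cna}\PP(T=0\mid\HH_{1,t}).
\]
\end{defn}

\subsection{Fixed domain setting}

\begin{assu}\label{decay}
The covariance function $K$ is integrable, and for some $\nu>0$,
\[
C_K:=\sup_{\omega\in\R}\hat K(\omega)(1+\omega^2)^{\nu+1/2}<\infty.
\]
\end{assu}

This is Assumption 3.1 of \cite{KSN}. It holds, for example, for the Mat\'ern covariance of smoothness $\nu$. The main theorem is the following explicit form of \cite[Theorem 3.1]{KSN}.

\begin{thm}\label{main}
Let $\delta\in(0,1)$, let Assumption \ref{decay} hold, and take $R=4\log(L/\delta)$. If $n\ge(2\nu+2)\vee\frac2{1-2\alpha}$ and
\begin{equation}\label{cond}
|b|\ge8\,n^{-\nu}\sqrt{C_K\Big(1+\frac1\nu\Big)\log\Big(\frac{n(1-2\alpha)}{\delta}\Big)},
\end{equation}
then $\varphi_n(T_{GLRT})\le\delta$.
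\end{thm}

The proof is in Appendix \ref{mainproof}. The following comments relate the statement to its original form. The proof does not rely on them.

\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Sample size.} The second condition on $n$ says that $L\ge2$. Some lower bound on $L$ is implicit in \cite{KSN}, where $L$ is identified with $|\Cna|$. It is also necessary, since for even $n$ and $L=\delta$ the right side of \eqref{cond} vanishes. Lemma \ref{few} covers $1\le L<2$. So, with $20$ in place of $8$, the conclusion holds for all $L\ge1$ and all $n\ge n_0(K)=2\nu+2$.

\item \emph{Threshold.} The threshold proposed in \cite{KSN} is $R=1+2x+2\sqrt x$ with $x=\log(2L/\delta)$. For $L\ge2$ it satisfies $R\le10\log(L/\delta)$ and $(L+2)e^{-R/2}\le\delta$. By \eqref{risk}, the theorem holds for this threshold too, with $13$ in place of $8$.

\item \emph{Value at the change point.} In \cite{KSN} the step is also written $\zeta_t(k)=\operatorname{sign}(k-t)$. If this is read with $\operatorname{sign}(0)=0$, replace $a=t+1-p$ by $a=t-p$ in the proof. Then $|v^\top\zeta_t|=1$, and the constants are doubled.
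\end{enumerate}

\begin{rem}
Suppose that $\mu$ is unknown under both hypotheses. The GLRT then uses $\eta_t=\zeta_t-c_t\one$ in place of $\zeta_t$, where $c_t$ is chosen so that $\eta_t^\top\Sigma_n^{-1}\one=0$. With this replacement in $I_t$, $Z_t$ and $\theta_t$, the two distributions of $Z_t$ are still $N(0,1)$ and $N(\theta_t,1)$. The vector $v$ in our proof satisfies $v^\top\one=0$, so $v^\top\eta_t=v^\top\zeta_t$. Theorem \ref{main} therefore holds unchanged. In particular the constant does not acquire the dependence on $\alpha$ anticipated in \cite[Remark 3.3]{KSN}.
\end{rem}

\paragraph{Gaussian covariance function.}
For an infinitely smooth process one can take a difference that spans the whole sample.

\begin{thm}\label{gauss}
Let $K(x)=\sigma^2\exp(-x^2/(2\rho^2))$, $\delta\in(0,1)$, $L\ge2$ and $R=4\log(L/\delta)$. Then $\varphi_n(T_{GLRT})\le\delta$ whenever
\[
|b|\ge4\sigma\,(n\rho^2)^{-(n-1)/2}\sqrt{\log(L/\delta)}.
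\]
\end{thm}

Since $(n\rho^2)^{n-1}\ge(C_0n)^n$ for $C_0=\rho^2e^{-\rho^2}$, this gives \cite[Theorem 3.2]{KSN}, with the scale factor $\sigma$ made explicit.

\subsection{Increasing domain setting}

\begin{assu}\label{toep}
We have $\sum_k|f_k|<\infty$ and $m_f:=\inf_\omega f(\omega)>0$.
\end{assu}

The next result is \cite[Theorem 3.3]{KSN}, without the polynomial decay of $f_k$ assumed there.

\begin{thm}\label{inc}
Let Assumption \ref{toep} hold, and let $\delta\in(0,1)$, $L\ge2$ and $R=4\log(L/\delta)$. There is $n_0(f)$ such that $\varphi_n(T_{GLRT})\le\delta$ whenever $n\ge n_0(f)$ and
\[
|b|\ge12\sqrt{f(0)\,n^{-1}\log(L/\delta)}.
\]
\end{thm}

Theorems \ref{gauss} and \ref{inc} are proved in Appendix \ref{otherproofs}.

\section{Minimax lower bound on detection rate}\label{lower}

The next two theorems show that no test improves on the rates of Theorems \ref{main} and \ref{inc} by more than a factor of order $\sqrt{\log n}$. We take $\delta<1$, because a constant test has risk $1$. The proofs are in Appendix \ref{lowerproofs}.

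\subsection{Fixed domain setting}

\begin{assu}\label{tail}
For some $\nu>0$, we have $\liminf_{|\omega|\to\infty}\hat K(\omega)|\omega|^{2\nu+1}>0$.
\end{assu}

\begin{thm}\label{lowfix}
Under Assumption \ref{tail} there is $\bar C=\bar C(K,\nu)>0$ with the following property. If $\delta\in(0,1)$ and
\[
|b|\le\bar Cn^{-\nu}\sqrt{\log\frac1{\delta(2-\delta)}},
\]
then every test $T$ satisfies $\varphi_n(T)\ge\delta$.
\end{thm}

\begin{rem}
Theorem 6.1 of \cite{KSN} requires in addition that $\nu+1/2$ be an integer and that $\hat K(\omega)|\omega|^{2\nu+1}$ converge at a prescribed speed. An extension to general $\nu$ is conjectured in \cite[Remark 6.2]{KSN}. Theorem \ref{lowfix} gives this extension whenever $\hat K(\omega)$ is of exact order $|\omega|^{-2\nu-1}$ at infinity, and so for the whole Mat\'ern class.
\end{rem}

\subsection{Increasing domain setting}

\begin{thm}\label{lowinc}
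Let Assumption \ref{toep} hold and let $\delta\in(0,1)$. If $n\ge n_0(f)$ and
\[
|b|\le\sqrt{\frac{8f(0)}n\log\frac1{\delta(2-\delta)}},
\]
then every test $T$ satisfies $\varphi_n(T)\ge\delta$.
\end{thm}

This agrees with \cite[Theorem 6.2]{KSN} in its dependence on $n$, $\delta$ and $f(0)$. That statement contains a further constant factor $\sqrt{(1+\vartheta)/\alpha}$ with arbitrary $\vartheta>0$, which we do not claim.

\section{Discussion}\label{disc}

\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The GLRT uses the whole sample, but its power can be certified by any one linear contrast. In the fixed domain, a contrast on $\lceil\nu+1/2\rceil+1$ neighbouring samples already gives $I_t$ its correct order, as \eqref{signal} and \eqref{upper} show. This is why there is no need to decorrelate the whole sample.
\item We have not revisited the results of \cite{KSN} on the plug-in GLRT or on CUSUM. The factor $\sqrt{\log n}$ between the upper and lower bounds also remains as it is there.
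\end{enumerate}

\appendix

\section{Proofs}\label{proofs}

\subsection{Proof of the main theorem}\label{mainproof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: one finite difference.} Fix $t\in\Cna$. Applying the Cauchy--Schwarz inequality to $\Sigma_n^{1/2}v$ and $\Sigma_n^{-1/2}\zeta_t$ gives
\begin{equation}\label{cs}
I_t\ge\frac{(v^\top\zeta_t)^2}{v^\top\Sigma_nv}\qquad\text{for every }v\ne0.
\end{equation}
Let $p=\lceil\nu+1/2\rceil$, so that $1/2\le p-\nu<3/2$ and $n\ge2p$. Put $a=t$ if $t+p\le n$, and $a=t+1-p$ otherwise. In both cases the window $\{a,\ldots,a+p\}$ lies in $\{1,\ldots,n\}$, and $\zeta_t$ is constant on it except at one endpoint. Define $v$ by
\[
v^\top x=\sum_{j=0}^p(-1)^j\binom pjx_{a+j}.
\]
The coefficients sum to zero and the two end coefficients are $\pm1$. Hence $|v^\top\zeta_t|=2$.

In \eqref{spec} we have $|V(\omega)|=|1-e^{-i\omega/n}|^p\le(|\omega/n|\wedge2)^p$ and $\hat K(\omega)\le C_K|\omega|^{-2\nu-1}$. Substituting $\omega=nu$,
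\[
v^\top\Sigma_nv\le\frac{C_K}{\pi n^{2\nu}}\int_0^\infty\frac{(u\wedge2)^{2p}}{u^{2\nu+1}}\,du
=\frac{C_K\,4^{p-\nu}}{\pi n^{2\nu}}\Big(\frac1{2(p-\nu)}+\frac1{2\nu}\Big)
\le\frac{4C_K}{n^{2\nu}}\Big(1+\frac1\nu\Big).
\]
Thus \eqref{cs} yields
\begin{equation}\label{signal}
I_t\ge\frac{n^{2\nu}}{C_K(1+1/\nu)}.
\end{equation}

\emph{Step 2: a union bound.} By \eqref{cond} and \eqref{signal}, $|\theta_t|\ge4\sqrt{\log(L/\delta)}=2\sqrt R$ for every $t\in\Cna$. A false alarm requires $|Z_s|\ge\sqrt R$ for some $s\in\Cna$. A miss under $\HH_{1,t}$ requires $|Z_t|<\sqrt R$, and hence $|Z_t-\theta_t|\ge\sqrt R$. A standard normal variable exceeds $\sqrt R$ in absolute value with probability at most $e^{-R/2}$. So, for any $R>0$,
\begin{equation}\label{risk}
\min_{t\in\Cna}|\theta_t|\ge2\sqrt R\quad\Longrightarrow\quad\varphi_n(T_{GLRT})\le(|\Cna|+1)\,e^{-R/2}.
\end{equation}
For $R=4\log(L/\delta)$ and $L\ge2$, the right side is at most $(L+2)\delta^2/L^2\le\delta$.
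\end{proof}

\subsection{Remaining proofs for Section \ref{rate}}\label{otherproofs}

By Step 2 above, it suffices in each case to check that $|b|\sqrt{I_t}\ge8\sqrt{\log(L/\delta)}$ for all $t\in\Cna$.

\begin{proof}[Proof of Theorem \ref{gauss}]
Take $v$ as above, with $a=1$ and $p=n-1$. By Pascal's rule,
\[
|v^\top\zeta_t|=2\Big|\sum_{j=0}^{t-1}(-1)^j\binom pj\Big|=2\binom{p-1}{t-1}\ge2.
\]
The function $\hat K/(2\pi\sigma^2)$ is the $N(0,\rho^{-2})$ density, and $|V(\omega)|\le|\omega/n|^p$. Also $1\cdot3\cdots(2p-1)\le p^p\le n^p$, by the inequality of arithmetic and geometric means. So \eqref{spec} gives
\[
v^\top\Sigma_nv\le\sigma^2\,\frac{1\cdot3\cdots(2p-1)}{(n\rho)^{2p}}\le\sigma^2(n\rho^2)^{-p}.
\]
By \eqref{cs}, $I_t\ge4\sigma^{-2}(n\rho^2)^{n-1}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{inc}]
We show that $\zeta_t$ is almost an eigenvector of $\Sigma_n$. This is the mechanism behind the classical efficiency of least squares under stationary noise \cite{Gre}.

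Extend $\zeta_t$ by zero outside $\{1,\ldots,n\}$. The vector $e=\Sigma_n\zeta_t-f(0)\zeta_t$ has entries
\[
e_r=\sum_{k\in\mathbb Z}f_k\big(\zeta_t(r-k)-\zeta_t(r)\big),\qquad 1\le r\le n.
\]
For each $k$, the bracket has modulus at most $2$ and is nonzero for at most $n\wedge2|k|$ values of $r$. Hence $\|e\|\le\varepsilon_n\sqrt n$, where
\[
\varepsilon_n=2\sum_k|f_k|\sqrt{1\wedge(2|k|/n)}\longrightarrow0
\]
by dominated convergence. By Parseval's identity, every eigenvalue of $\Sigma_n$ is at least $m_f$. Therefore
\[
|n-f(0)I_t|=|\zeta_t^\top\Sigma_n^{-1}e|\le n\varepsilon_n/m_f.
\]
Choose $n_0(f)$ so that $\varepsilon_n\le m_f/2$ for $n\ge n_0(f)$. For these $n$ and all $t$,
\begin{equation}\label{twosided}
\frac n{2f(0)}\le I_t\le\frac{2n}{f(0)}.
\end{equation}
The left inequality proves the theorem, since $12\ge8\sqrt2$.
\end{proof}

\subsection{Proofs for Section \ref{lower}}\label{lowerproofs}

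As in \cite{KSN}, we use Le Cam's two point method \cite[Chapter 2]{Tsy}. Fix $t\in\Cna$, and let $g_0,g_1$ be the densities of $\X$ under $\HH_0$ and $\HH_{1,t}$. The formula for the likelihood ratio gives $\int\sqrt{g_0g_1}=e^{-\theta_t^2/8}$. Write $g_0-g_1=(\sqrt{g_0}-\sqrt{g_1})(\sqrt{g_0}+\sqrt{g_1})$ and apply the Cauchy--Schwarz inequality. For every test $T$ we get
\[
\varphi_n(T)\ge1-\frac12\int|g_0-g_1|\ge1-\sqrt{1-e^{-\theta_t^2/4}}.
\]
Consequently $\varphi_n(T)\ge\delta$ as soon as
\begin{equation}\label{lecam}
b^2I_t\le16\log\frac1{\delta(2-\delta)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{lowfix}]
Let $w(\omega)=(1+|\omega|)^{-2\nu-1}$. There is $A=A(K,\nu)$ such that, for all $n$ and all $v\in\R^n$,
\begin{equation}\label{compare}
\int_\R|V|^2w\le A\,v^\top\Sigma_nv.
\end{equation}
If $\hat K$ is continuous and has no zeros, as in the Mat\'ern class, then $w/\hat K$ is bounded and this follows from \eqref{spec}. Lemma \ref{zeros} proves it in general.

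Put $U(\omega)=n^{-1}\sum_{k=1}^n\zeta_t(k)e^{-i\omega k/n}$. Clearly $|U|\le1$. Summing two geometric series gives
\[
|U(\omega)|\le\frac2{n|\sin(\omega/(2n))|}\le\frac{2\pi}{|\omega|}\qquad(0<|\omega|\le\pi n).
\]
So $|U(\omega)|\le8/(1+|\omega|)$ on $[-\pi n,\pi n]$. Parseval's identity, the Cauchy--Schwarz inequality and \eqref{compare} now give
\[
(v^\top\zeta_t)^2=\Big|\frac1{2\pi}\int_{-\pi n}^{\pi n}V\overline U\Big|^2
\le\frac{A\,v^\top\Sigma_nv}{4\pi^2}\int_{-\pi n}^{\pi n}64(1+|\omega|)^{2\nu-1}d\omega.
\]
Take $v=\Sigma_n^{-1}\zeta_t$, for which $v^\top\zeta_t=v^\top\Sigma_nv=I_t$. Then
\begin{equation}\label{upper}
I_t\le\frac{16A}{\pi^2\nu}(1+\pi)^{2\nu}\,n^{2\nu},
\end{equation}
and the theorem follows from \eqref{lecam}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lowinc}]
Combine \eqref{lecam} with the right inequality in \eqref{twosided}.
\end{proof}

\section{Auxiliary results}\label{aux}

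The first lemma allows $\hat K$ to have zeros in Theorem \ref{lowfix}. Its proof uses the familiar fact that a function supported on a fixed interval cannot be concentrated arbitrarily well in a fixed frequency band \cite{SP}. We include the argument.

\begin{lem}\label{zeros}
Assumption \ref{tail} implies \eqref{compare}.
\end{lem}

\begin{proof}
Choose $M\ge1$ and $c>0$ such that $\hat K(\omega)\ge c|\omega|^{-2\nu-1}$ for $|\omega|\ge M$. On that range $w\le\hat K/c$. Since $w\le1$, it remains to bound $\int_{-M}^M|V|^2$.

Let $p=\lceil\nu+1/2\rceil$ and $J=[-p,p+1]$. The operator $g\mapsto(2\pi)^{-1/2}\hat g$ from $\mathbb L^2(J)$ to $\mathbb L^2([-M,M])$ is Hilbert--Schmidt, so it attains its norm $\kappa$. Plancherel's theorem gives $\kappa\le1$. Equality would produce a nonzero entire function $\hat g$ vanishing on $\R\setminus[-M,M]$, so $\kappa<1$.

Let $g$ be the convolution of $\sum_kv_k\delta_{k/n}$ with $p$ copies of the uniform density on $[-1/M,1/M]$, where $\delta_x$ is the unit mass at $x$. Then $g\in\mathbb L^2(J)$ and $\hat g(\omega)=V(\omega)\big(\sin(\omega/M)/(\omega/M)\big)^p$. Since $2p\ge2\nu+1$,
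\[
(\sin1)^{2p}\int_{-M}^M|V|^2\le\int_{-M}^M|\hat g|^2
\le\frac{\kappa^2}{1-\kappa^2}\int_{|\omega|>M}|\hat g|^2
\le\frac{\kappa^2M^{2\nu+1}}{c(1-\kappa^2)}\int_\R|V|^2\hat K.
\]
None of the constants depends on $n$ or $v$, and \eqref{spec} completes the proof.
\end{proof}

The second lemma concerns an $\alpha$ so close to $1/2$ that at most two candidates remain. For fixed $\alpha$ this does not occur once $n$ is large.

\begin{lem}\label{few}
Let Assumption \ref{decay} hold, and let $\delta\in(0,1)$, $n\ge2\nu+2$ and $1\le L<2$. If \eqref{cond} holds with $20$ in place of $8$, then $\varphi_n(T_{GLRT})\le\delta$ for a threshold depending only on $\delta$.
\end{lem}

\begin{proof}
Here $|\Cna|\le2$. The proof of \eqref{signal} did not use $L\ge2$, so $\theta_t^2\ge100\log(1/\delta)$ for every $t\in\Cna$. If $\delta\le0.9$, take $R=2\log(3/\delta)\le25\log(1/\delta)$ and apply \eqref{risk}.

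If $\delta>0.9$, take $R=1/4$ and let $E=\{T_{GLRT}=0\}$. Under $\HH_0$ the variables $Z_s$ are projections of a standard normal vector in $\R^2$ on unit vectors. Hence $q:=\PP(E\mid\HH_0)\ge1-e^{-1/8}>1/9$. The event $E$ is invariant under $\X\mapsto-\X$, and $\cosh x\le e^{x^2/2}$. So
\[
\PP(E\mid\HH_{1,t})=e^{-\theta_t^2/2}\,\EE\big[\cosh(\theta_tZ_t)\,\mathbb I(E)\mid\HH_0\big]\le e^{-3\theta_t^2/8}q\le\delta^{37}q.
\]
It follows that $1-\varphi_n(T_{GLRT})\ge(1-\delta^{37})/9\ge1-\delta$, because $\sum_{j=0}^{36}\delta^j\ge\sum_{j=0}^{36}0.9^j>9$.
\end{proof}

\end{document}
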